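\documentclass{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\relb}{\mathbf{B}}
\newcommand{\res}{\mathbin{\upharpoonright}}

\begin{document}

\title[Soundness without rewriting]{Soundness without Rewriting:\\
A Short Correctness Proof for Chen's QCSP Proof System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen gave a proof system for quantified constraint satisfaction on
sentences that need not be prenex, and showed that it refutes exactly the
false instances. We give a short, self-contained proof of this theorem. It
covers all six rules and all multi-sorted structures, finite or infinite,
under the usual convention that sorts are non-empty. Given a true instance,
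we attach one non-empty set of assignments to each node of the sentence and
check that no rule ever excludes a member of that set. This replaces the
formula-rewriting lemma on which the original proof rests.
\end{abstract}

\maketitle

\section{Introduction}

\noindent\textbf{Background.}
An instance of the \emph{quantified constraint satisfaction problem} (QCSP)
asks whether a structure $\relb$ satisfies a sentence $\phi$ formed from
atoms using $\wedge$, $\exists$ and $\forall$. Chen~\cite{Chen} introduced
a refutation system for this problem. It carries Q-resolution~\cite{KKF}
over to non-prenex sentences and larger domains, in the spirit of the
constraint propagation proofs of Atserias, Kolaitis and Vardi~\cite{AKV}.
Each line of a proof places a constraint at a node of the syntax tree of
$\phi$. The main theorem about the system~\cite[Theorem~3.6]{Chen} is that
it is sound and complete: an empty constraint can be derived exactly when
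$\phi$ is false on $\relb$.

Completeness amounts to evaluating $\phi$ from the leaves up. Soundness is
less immediate, because constraints may also travel \emph{down} the tree. A
constraint derived at a node therefore need not follow from the subformula
at that node.

Chen deals with this by rewriting the sentence~\cite[Lemma~3.5]{Chen}. For
each line of a proof he builds a formula that defines its constraint, and
shows that inserting this formula at the relevant node yields an equivalent
sentence. The join rule calls for two successive insertions, so the
induction hypothesis has to cover every sentence obtained from $\phi$ by
inserting arbitrary formulas at all nodes. Soundness follows by inserting a
false sentence and passing its falsity up to the root.

\medskip
\noindent\textbf{Contributions.}
We prove the same theorem (Theorem~\ref{thm:main}) without changing the
sentence. If $\phi$ is true, we descend from the root and give each
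quantified variable every value that keeps the current subformula true.
This produces a non-empty set $W_i$ of assignments at each node $i$.
Soundness is then the following invariant (Lemma~\ref{lem:invariant}):
\begin{center}
\emph{every member of $W_i$ satisfies every constraint derived at $i$.}
\end{center}
The sets $W_i$ are fixed before any derivation is considered. Hence the
join rule needs no strengthened hypothesis, and the defining formulas, the
insertion operations and the equivalences between modified sentences all
disappear. We use nothing beyond the definition of satisfaction. In
particular, variables are not renamed and no Skolem functions are chosen.

Section~\ref{sec:exact}, which the main proof does not use, shows that the
invariant is the strongest possible one for any true sentence containing an
atom. We do not revisit the rewriting lemma itself, which has independent
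interest, or the later results of~\cite{Chen}.

The argument has several antecedents. For prenex Boolean formulas, it is
standard to prove soundness by checking that a winning strategy satisfies
every derived clause; see for example~\cite{BB,CP}. The sets $W_i$ are a
node-by-node analogue of the \emph{outcomes} of a prenex instance, which
Bordeaux, Cadoli and Mancini~\cite{BCM} define as the plays of all winning
strategies. Passing sets of assignments down a formula is also familiar
from the semantics of Hodges~\cite{Hodges}.

The closest antecedent is in Chen's own article. An induction of the same
shape as ours shows there that a \emph{$k$-constraint system} rules out
refutations of width at most $k$~\cite[Appendix~C]{Chen}. However, Chen
obtains these systems from the absence of such refutations, which does not
give soundness. The step added here is to obtain suitable sets directly
from the truth of $\phi$. Our completeness argument is Chen's, freed from
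its reference to the rewriting lemma and with the degenerate cases written
out.

Finally, Abuin, Diaz de Cerio, Hermo and Lucio~\cite{ADHL} verified in
Dafny the soundness and completeness of a proof system for the same
problem.\footnote{As we recall it, their soundness invariant refers only to
the subformula at the node in question. We could not check this against
their full text. Example~\ref{ex:flow} shows that, when downward flow is
allowed, derived constraints need not follow from that subformula.}

\section{Preliminaries}

We write $f \res V$ for the restriction of a map $f$ to $V$, and put
$F \res V = \{ f \res V \mid f \in F \}$ for a set $F$ of maps. The map
$f[v \to b]$ sends $v$ to $b$ and otherwise agrees with $f$; any previous
value at $v$ is overwritten. There is exactly one map with empty domain.

\medskip
\noindent\textbf{First-order logic.}
Signatures are relational and multi-sorted. Each variable $v$ has a sort
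$s(v)$, and a structure $\relb$ has a non-empty, possibly infinite, set
$B_s$ for each sort $s$.\footnote{Non-emptiness is tacit in~\cite{Chen},
and the theorem fails without it. On an empty universe $\forall y R(y)$ is
true, yet the rule (atom) below gives an empty judgement.} Atoms respect
sorts, and the notation $f\colon V \to B$ includes the requirement that
$f(v) \in B_{s(v)}$ for all $v \in V$.

A \emph{QCSP instance} $(\phi,\relb)$ consists of a structure and a
sentence over its signature, formed from atoms by finite conjunctions and
the quantifiers $\exists$ and $\forall$. The true sentence $\top$ counts as
the empty conjunction. Quantifiers may be vacuous, and a variable may be
quantified more than once.

\section{QCSP proof system}

Fix an instance $(\phi,\relb)$. The nodes of the syntax tree of $\phi$ are
called \emph{locations}, and $r$ is the root. We write $\phi(i)$ for the
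subformula at location $i$, and $X_i$ for its set of free variables. We
write $S_i$ for the set of maps $X_i \to B$ that satisfy $\phi(i)$ on
$\relb$. The next two definitions recall the system of~\cite{Chen}.

\begin{definition}
A \emph{judgement} is a triple $(i,V,F)$ in which $i$ is a location,
$V \subseteq X_i$, and $F$ is a set of maps $V \to B$. It is \emph{empty}
when $F = \emptyset$.
\end{definition}

\begin{definition}\label{def:rules}
A judgement is \emph{derivable} if finitely many applications of the
following rules produce it. All premises and conclusions must be
judgements. In the last three rules, $j$ is a child of $i$.
\begin{itemize}
\item (atom) If $\phi(i)$ is an atom, derive $(i,X_i,S_i)$.

\item (projection) From $(i,V,F)$, derive $(i,U,F \res U)$ for any
$U \subseteq V$.

\item (join) From $(i,U_1,F_1)$ and $(i,U_2,F_2)$, derive
$(i,U_1 \cup U_2,F_1 \Join F_2)$, where
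\[
F_1 \Join F_2 = \{ f\colon U_1 \cup U_2 \to B \mid
f \res U_1 \in F_1 \text{ and } f \res U_2 \in F_2 \}.
\]

\item (upward flow) From $(j,V,F)$, derive $(i,V,F)$.

\item (downward flow) From $(i,V,F)$, derive $(j,V,F)$.

\item ($\forall$-elimination) If $\phi(i) = \forall y\, \phi(j)$ and
$y \in V$, then from $(j,V,F)$ derive $(i,V \setminus \{y\},\epsilon_y F)$,
where
\[
\epsilon_y F = \{ f\colon V \setminus \{y\} \to B \mid
f[y \to b] \in F \text{ for all } b \in B_{s(y)} \}.
\]
\end{itemize}
\end{definition}

\begin{example}\label{ex:flow}
Take the sentence $\exists x \forall y (E(x,y) \wedge \exists x E(x,y))$
of~\cite[Example~3.1]{Chen}, and interpret $E$ as $\leq$ on $\{0,1\}$.
Number the locations $1,\ldots,6$ in depth-first order, so that the atoms
are at $4$ and $6$. Applying (atom) at $4$, then (upward flow), then
($\forall$-elimination) gives the constraint $x=0$ at $2$. Two downward
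flows bring it to $4$. There it excludes $x=y=1$, although these values
satisfy $\phi(4)$. \qed
\end{example}

The invariant must therefore take account of the path from the root. By an
\emph{assignment} we mean a map from the set of \emph{all} variables of
$\phi$ to $B$.

\begin{definition}\label{def:W}
Suppose that $\relb \models \phi$. Let $W_r$ be the set of all assignments.
For a child $j$ of $i$, let $W_j = W_i$ if $\phi(i)$ is a conjunction, and
let
\[
W_j = \{\, g[v \to b] \mid g \in W_i,\ b \in B_{s(v)},\
g[v \to b] \text{ satisfies } \phi(j) \,\}
\]
if $\phi(i) = Qv\, \phi(j)$ with $Q \in \{\exists,\forall\}$.
\end{definition}

\begin{lemma}\label{lem:invariant}
Suppose that $\relb \models \phi$. Then every $W_i$ is non-empty, and
$W_i \res V \subseteq F$ for every derivable judgement $(i,V,F)$.
\end{lemma}

\begin{proof}
Every member of $W_i$ satisfies $\phi(i)$: this holds at the root, passes
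from a conjunction to its conjuncts, and is imposed by definition below a
quantifier. So, if $\phi(i) = Qv\, \phi(j)$ and $g \in W_i$, then
\begin{equation}\label{eq:step}
g[v \to b] \in W_j \text{ for some } b \in B_{s(v)},
\text{ and for all such } b \text{ if } Q = \forall.
\end{equation}
Hence non-emptiness passes from $W_r$ to every $W_i$. Also, for every child
$j$ of a location $i$,
\begin{equation}\label{eq:flow}
W_i \res V = W_j \res V \quad \text{whenever } V \subseteq X_i.
\end{equation}
Indeed, at a conjunction $W_i = W_j$. At a quantifier $Qv$ we have
$v \notin V$, so \eqref{eq:step} gives $\subseteq$ and the definition of
$W_j$ gives $\supseteq$.

We now use induction on derivations, with the notation of
Definition~\ref{def:rules}. Let $g \in W_i$.
\begin{itemize}
\item (atom) Since $g$ satisfies $\phi(i)$, we have $g \res X_i \in S_i$.

\item (projection) From $g \res V \in F$ we get $g \res U \in F \res U$.

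\item (join) From $g \res U_1 \in F_1$ and $g \res U_2 \in F_2$ we get
$g \res (U_1 \cup U_2) \in F_1 \Join F_2$.

\item (upward flow), (downward flow) As $(i,V,F)$ is a judgement,
$V \subseteq X_i$. By \eqref{eq:flow}, the claims for the premise and the
conclusion are the same.

\item ($\forall$-elimination) For every $b \in B_{s(y)}$ we have
$g[y \to b] \in W_j$ by \eqref{eq:step}, and so $g[y \to b] \res V \in F$.
This says that $g \res (V \setminus \{y\}) \in \epsilon_y F$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Chen]\label{thm:main}
A QCSP instance $(\phi,\relb)$, with non-empty sorts, has a derivable empty
judgement if and only if $\relb \not\models \phi$.
\end{theorem}

The lemma settles soundness. For completeness, we let the rules compute the
sets $S_i$ from the leaves up.

\begin{proof}
If $\relb \models \phi$, then every derivable $(i,V,F)$ has
$F \supseteq W_i \res V \neq \emptyset$ by Lemma~\ref{lem:invariant}.

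For the converse, note that a subformula without atoms is a true sentence.
We show by induction on $\phi(i)$ that, on any instance,
\begin{equation}\label{eq:eval}
(i,X_i,S_i) \text{ is derivable whenever } \phi(i)
\text{ contains an atom.}
\end{equation}
If $\phi(i)$ is an atom, use (atom). If it is a conjunction, move the
judgements of the conjuncts that contain atoms to $i$ by (upward flow), and
join them; the other conjuncts affect neither $X_i$ nor $S_i$. If
$\phi(i) = \forall v\, \phi(j)$ with $v \in X_j$, apply
($\forall$-elimination) to $(j,X_j,S_j)$. In the remaining case,
$\phi(i) = Qv\, \phi(j)$ with an existential or vacuous quantifier. Then
$S_i = S_j \res X_i$, and we apply (projection) and (upward flow) to
$(j,X_j,S_j)$.

If $\relb \not\models \phi$, then $\phi$ contains an atom and
$S_r = \emptyset$. So \eqref{eq:eval} gives an empty judgement at the root.
\end{proof}

\section{Exactness of the invariant}\label{sec:exact}

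The sets $W_i$ also describe the strongest constraints that can be derived
on a true instance. To see this, we follow the upward pass \eqref{eq:eval}
with a downward pass, as in Yannakakis's algorithm for acyclic
joins~\cite{Yannakakis}.

\begin{proposition}
Suppose that $\relb \models \phi$ and that $\phi$ contains an atom. For
each location $i$ and each $V \subseteq X_i$, the set $W_i \res V$ is the
least $F$, under inclusion, for which $(i,V,F)$ is derivable.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:invariant} and (projection), it is enough to derive
$(i,X_i,W_i \res X_i)$ for every $i$. At the root this judgement is
$(r,X_r,S_r)$, which \eqref{eq:eval} provides. Suppose that it has been
derived at $i$, and let $j$ be a child of $i$.

If $X_j \subseteq X_i$, project to $X_j$, apply (downward flow), and use
\eqref{eq:flow}. Otherwise $\phi(i) = Qv\, \phi(j)$ and
$X_j = X_i \cup \{v\}$, so $\phi(j)$ contains an atom. Apply (downward
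flow), and join the result with the judgement $(j,X_j,S_j)$ from
\eqref{eq:eval}. The join consists of the maps $X_j \to B$ that satisfy
$\phi(j)$ and agree on $X_i$ with some member of $W_i$. By
Definition~\ref{def:W}, this set is $W_j \res X_j$.
\end{proof}

\begin{example}
In Example~\ref{ex:flow}, write assignments as pairs $(x,y)$. Then
\[
W_2 = W_3 = W_4 = W_5 = \{(0,0),(0,1)\}, \qquad
W_6 = \{(0,0),(0,1),(1,1)\}.
\]
So the constraint $x=0$ is derivable at $4$ but not at $6$, although the
two locations carry the same atom. \qed
\end{example}

\begin{thebibliography}{9}

\bibitem{ADHL}
A.~Abuin, U.~Diaz de Cerio, M.~Hermo, and P.~Lucio.
Verified model checking for conjunctive positive logic.
\emph{SN Computer Science}, 2, article 344, 2021.

\bibitem{AKV}
A.~Atserias, P.~G. Kolaitis, and M.~Y. Vardi.
Constraint propagation as a proof system.
In \emph{Proceedings of CP}, 2004.

\bibitem{BB}
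O.~Beyersdorff and J.~Blinkhorn.
Dependency schemes in QBF calculi: semantics and soundness.
ECCC Report TR16-028, 2016.

\bibitem{BCM}
L.~Bordeaux, M.~Cadoli, and T.~Mancini.
Generalizing consistency and other constraint properties to quantified
constraints.
\emph{ACM Transactions on Computational Logic}, 10(3), 2009.
arXiv:0705.3561.

\bibitem{Chen}
H.~Chen.
Beyond Q-resolution and prenex form: a proof system for quantified
constraint satisfaction.
\emph{Logical Methods in Computer Science}, 10(4:14):1--21, 2014.
arXiv:1403.0222.

\bibitem{CP}
L.~Chew and T.~Peitl.
Strong (D)QBF dependency schemes via pure paths with applications to proof
checking.
arXiv:2605.29763, 2026.

\bibitem{Hodges}
W.~Hodges.
Compositional semantics for a language of imperfect information.
\emph{Logic Journal of the IGPL}, 5(4):539--563, 1997.

\bibitem{KKF}
H.~Kleine B\"uning, M.~Karpinski, and A.~Fl\"ogel.
Resolution for quantified Boolean formulas.
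\emph{Information and Computation}, 117(1):12--18, 1995.

\bibitem{Yannakakis}
M.~Yannakakis.
Algorithms for acyclic database schemes.
In \emph{Proceedings of VLDB}, pages 82--94, 1981.

\end{thebibliography}

\end{document}
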